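# The Price of a Single Confidence Score in Long-Tail Learning to Reject

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for learning to reject (L2R) fix one confidence score and move its threshold as the rejection cost changes. For the misclassification error, the right score loses nothing. Narasimhan et al. (2024) showed that the usual scores are sub-optimal for the group-conditional metrics of long-tail learning. We determine how much is lost by the *best possible* score, in the worst case over distributions and numbers of groups, when the classifier may change with the threshold. For the worst-group error, the L2R risk grows by a factor of exactly $\rho_*=2.257\ldots$, the root of $\rho-1-\ln\rho=1/\rho$. For the balanced error, the factor is exactly $4$, and it is $(\ell+1)^{1+1/\ell}/\ell$ when $\ell$ scores are allowed. The area under the balanced risk-coverage curve grows by a factor of exactly $\mathrm e$. These are population-level results: the lower bounds hold for randomized scores designed with full knowledge of the distribution.

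## 1 Introduction

A classifier with a reject option usually ranks its inputs by confidence and abstains below a threshold (Chow, 1970; Geifman & El-Yaniv, 2017). For the misclassification error, one such ranking is optimal at every rejection cost and every coverage (Franc et al., 2023).

With long-tailed labels, performance is often measured separately on groups of classes, and confidence thresholding can widen the gaps between groups (cf. Jones et al., 2021). Narasimhan et al. (2024) formulated L2R for the balanced and worst-group errors, conditioning each group's error on acceptance. They showed that Chow's rule differs in form from the Bayes-optimal rejector, even after re-weighting the training loss. Their plug-in method instead tunes a new ranking for each rejection cost.

That comparison covers particular scores and does not quantify the loss. It leaves open whether some better score would work at all costs. We therefore ask: *how close can any one score come to the Bayes-optimal rejectors?* Our contributions are as follows.

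(i) For the worst-group error, we construct a score that is within a factor $\rho_*=2.257\ldots$ of optimal at every cost in $(0,1]$, up to an arbitrarily small additive term (§3.1).

(ii) We construct distributions, with many groups, showing that no smaller factor is possible (§3.2).

(iii) For the balanced error, we find the exact factor for any number of scores, and for the area under the risk-coverage curve (AURC) of one score (§4).

**Table 1:** The factor lost by the best scores, in the worst case over distributions and numbers of groups. All entries but one are exact.

| Metric | L2R risk | AURC | Reference |
|---|---|---|---|
| Misclassification error | $1$ | $1$ | Franc et al. (2023) |
| Worst-group error | $2.257\ldots$ | at most $\mathrm e-1$ | Theorems 1–2, Proposition 3 |
| Balanced error | $4$ | $\mathrm e$ | Theorems 4–5 |
| Balanced error, $\ell$ scores | $(\ell+1)^{1+1/\ell}/\ell$ | – | Theorems 4–5 |

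## 2 Learning to Reject with a Single Score

### 2.1 Group-conditional L2R

Let $\mathbb P$ be a distribution over instances $x$ and labels $y$, with $\eta_y(x)=\mathbb P(y\mid x)$. The finitely many labels are partitioned into groups $G_1,\dots,G_K$. A *rule* $(h,A)$ consists of a classifier $h$ and a set $A$ of accepted instances. Its *coverage* is $\mathbb P(A)$. We allow randomization by appending independent uniform seeds to $x$. Define

$$a_k(A)=\mathbb P(x\in A,\ y\in G_k),\qquad \phi_k(h,A)=\mathbb P(x\in A,\ y\in G_k,\ y\ne h(x)).$$

The error on group $k$ is $e_k=\phi_k/a_k$, with $e_k=1$ if $a_k=0$. The metric $E$ is either the *worst-group error* $\max_k e_k$ or the *balanced error* $\frac1K\sum_k e_k$. Following Narasimhan et al. (2024), the L2R risk at cost $c\in(0,1]$ is

$$R_c(h,A)=E(h,A)+c\,(1-\mathbb P(A)).$$

The Bayes-optimal benchmarks are

$$R^*(c)=\inf_{h,A}R_c(h,A),\qquad E^*(t)=\inf_{h,A:\ \mathbb P(A)\ge t}E(h,A),\qquad \mathrm{AURC}^*=\int_0^1E^*(t)\,dt.$$

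We call $\mathbb P$ *regular* if $\eta(x)$ has a density on the simplex and its coordinates are bounded away from zero. A regular distribution satisfies Assumption 1 of Narasimhan et al. Any minimizer of its risk accepts positive mass from every group, which is their Assumption 2.

### 2.2 Score-based Methods

Thresholding a score, with ties broken at random, produces nested acceptance sets. We therefore define a *score-based method* $\mathcal S$ as a family of rules $(h_t,A_t)_{t\in(0,1]}$ with $\mathbb P(A_t)=t$ and $A_t\subseteq A_{t'}$ for $t\le t'$. Writing $E_{\mathcal S}(t)=E(h_t,A_t)$, which we require to be measurable, let

$$R_{\mathcal S}(c)=\inf_t\{E_{\mathcal S}(t)+c(1-t)\},\qquad \mathrm{AURC}_{\mathcal S}=\int_0^1E_{\mathcal S}(t)\,dt.$$

Thus the method is given its best threshold at each cost, and its classifier may change with the threshold. This covers Chow's rule on any fixed base model, whatever loss was used to train it. It does not cover methods that learn a new ranking for each cost.

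### 2.3 Does One Score Suffice for Head and Tail?

Take two groups with two classes each, supported on disjoint instances. The head has a bulk region of weight $2/3$ with pointwise Bayes error $0.32$. The tail has a bulk region of weight $1/3$ with pointwise Bayes error $0.2$. Each group also has a noise-free region of weight $\lambda\to0$.

Accepting the noise-free regions and the tail bulk gives coverage $t_1\to1/3$ and balanced error tending to $0.10$. Using the head bulk instead gives $t_2\to2/3$ and error tending to $0.16$.

If a score-based method accepts weight at least $\sqrt\lambda$ from the head bulk at $t_1$, its error there is at least $0.16-o(1)$. Otherwise it has accepted nearly all of the tail bulk. It must keep that region at $t_2$, where its error is then at least $0.26-o(1)$. Every score therefore loses a factor $1.6-o(1)$ at one of the two coverages.

## 3 Single-score Rejection with Worst-group Error

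The function $\rho-1-\ln\rho-1/\rho$ is increasing on $[1,\infty)$. Let $\rho_*=2.257\ldots$ be its zero, so that

$$\rho_*-1=\ln\rho_*+1/\rho_*. \tag{1}$$

### 3.1 An Optimal Score

**Theorem 1.** *For the worst-group error, every $\mathbb P$ and every $\epsilon>0$, there is a score-based method with*

$$R_{\mathcal S}(c)\le\rho_*R^*(c)+\epsilon\qquad\text{for all }c\in(0,1].$$

The construction starts from finitely many near-optimal rules. At a target error $w$, the rules with error at most $w$ cast weighted votes for the instances they accept. An instance is accepted with probability equal to the *smallest vote it receives at any target $w'\ge w$*, capped at one. Taking this minimum makes the acceptance sets nested. The weights keep enough mass in every group's denominator, and Eq. (1) is the condition under which they also preserve enough coverage.

### 3.2 A Matching Lower Bound

**Theorem 2.** *For the worst-group error and every $\rho<\rho_*$, there are a finite $K$ and a regular $\mathbb P$ such that every score-based method has $R_{\mathcal S}(c)>\rho R^*(c)$ for some $c\in(0,1]$.*

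In all our hard distributions, $R^*$ and $\mathrm{AURC}^*$ are bounded away from zero. The additive $\epsilon$ in the upper bounds therefore does not affect tightness.

The construction forces the method to accept noisy tail examples. To keep their group's error low, it must dilute them with clean examples of the same group. The regions holding these clean examples carry noise for other groups, and a score can never drop them again. We arrange the groups in a tree, so that along one path every such choice is charged later.

**Remark 1 (Fixed classifiers).** If the starting rules in Theorem 1 share a classifier, the constructed method uses only that classifier. The comparison rules in Theorem 2 also share one. Hence $\rho_*$ is also the exact factor when the method and the benchmark must both use a prescribed classifier.

One classifier can also compete with the unrestricted benchmark. We do not claim that the next two constants are tight.

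**Proposition 3.** *For the worst-group error, every $\mathbb P$ and every $\epsilon>0$, there is a score-based method with a single classifier such that $R_{\mathcal S}(c)\le \mathrm e\,R^*(c)+\epsilon$ for all $c\in(0,1]$, and $\mathrm{AURC}_{\mathcal S}\le(\mathrm e-1)\mathrm{AURC}^*+\epsilon$.*

## 4 Extension to Balanced Error and Several Scores

The balanced error has a higher price. Let $\rho_\ell=(\ell+1)^{1+1/\ell}/\ell$, so that $\rho_1=4$ and $\rho_2=2.598\ldots$.

**Theorem 4.** *For the balanced error, every $\mathbb P$, every $\ell\ge1$ and every $\epsilon>0$:*

*(a) there are score-based methods $\mathcal S_1,\dots,\mathcal S_\ell$ with $\min_rR_{\mathcal S_r}(c)\le\rho_\ell R^*(c)+\epsilon$ for all $c\in(0,1]$;*

*(b) there is a score-based method with $\mathrm{AURC}_{\mathcal S}\le\mathrm e\,\mathrm{AURC}^*+\epsilon$.*

*Each of these methods uses a single classifier.*

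**Theorem 5.** *For the balanced error:*

*(a) for every $\ell\ge1$ and $\rho<\rho_\ell$, there are a finite $K$ and a regular $\mathbb P$ such that any $\ell$ score-based methods have $\min_rR_{\mathcal S_r}(c)>\rho R^*(c)$ for some $c\in(0,1]$;*

*(b) for every $\rho<\mathrm e$, there are a finite $K$ and a regular $\mathbb P$ such that every score-based method has $\mathrm{AURC}_{\mathcal S}>\rho\,\mathrm{AURC}^*$.*

Since $\rho_\ell-1\sim(\ln\ell)/\ell$, coming within a factor $1+\delta$ at all costs takes $\Theta(\delta^{-1}\log(1/\delta))$ rankings in the worst case. This quantifies how much of the plug-in method's per-cost tuning is necessary.

The constants in this section are known from other problems. The values $4$ and $\mathrm e$ are the optimal ratios for online bidding (Chrobak et al., 2008), and $\rho_\ell$ arises in contract scheduling (Bernstein et al., 2002; López-Ortiz et al., 2014). Merging solutions along a geometric sequence is standard in incremental optimization (Lin et al., 2010). Embedding online bidding to prove a lower bound follows Chrobak et al. The new step here is realizing bidding exactly through group-conditional errors. We know of no earlier counterpart to Theorems 1–2.

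## 5 Conclusion

For the balanced and worst-group errors, no confidence score can replace per-cost tuning in general, and the unavoidable loss in L2R risk is an explicit constant. Our tight examples use many groups and small error rates. The exact factors for a fixed number of groups remain open, as does the exact AURC factor for the worst-group error.

## References

D. S. Bernstein, T. J. Perkins, S. Zilberstein, and L. Finkelstein. Scheduling contract algorithms on multiple processors. In *AAAI*, 2002.

C. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.

M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 2008.

V. Franc, D. Prusa, and V. Voracek. Optimal strategies for reject option classifiers. *JMLR*, 2023.

Y. Geifman and R. El-Yaniv. Selective classification for deep neural networks. In *NeurIPS*, 2017.

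E. Jones, S. Sagawa, P. W. Koh, A. Kumar, and P. Liang. Selective classification can magnify disparities across groups. In *ICLR*, 2021.

G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 2010.

A. López-Ortiz, S. Angelopoulos, and A. M. Hamel. Optimal scheduling of contract algorithms for anytime problem-solving. *JAIR*, 2014.

H. Narasimhan, A. K. Menon, W. Jitkrittum, N. Gupta, and S. Kumar. Learning to reject meets long-tail learning. In *ICLR*, 2024.

# Appendix

## A Preliminaries

### A.1 Finite Menus

A *menu* $\mathcal M$ is a finite set of rules that includes one of full coverage. Let $E_{\mathcal M}(t)$ be the least error among its rules with coverage at least $t$.

**Lemma 6.** *For every integer $N\ge1$ there is a menu with $\min_{\mathcal M}R_c\le R^*(c)+2/N$ for all $c\in(0,1]$, and $\int_0^1E_{\mathcal M}\le\mathrm{AURC}^*+2/N$.*

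*Proof.* For $i=0,\dots,N$, choose a rule with coverage at least $i/N$ and error at most $E^*(i/N)+1/N$. Comparing an arbitrary rule of coverage $t$ with rule $\lfloor Nt\rfloor$ gives the first claim. For the second, $E^*$ is nondecreasing with values in $[0,1]$, so its upper Riemann sum exceeds its integral by at most $1/N$. □

It thus suffices to prove the upper bounds against a menu. For $u>0$, let $(h_u,A_u)$ be the menu rule of largest coverage among those with error at most $u$. Break ties by smaller error and then by a fixed order. Set $A_u=\emptyset$ if no rule qualifies. Every other $A_u$ has positive coverage, and $\mathbb P(A_u)=1$ for $u\ge1$.

### A.2 Cell Distributions

Our hard distributions start from finitely many instances, called *cells*, with $m\ge2$ classes per group. We specify weights and then normalize them. A group's *clean weight* on a cell goes to its first class. Its *noise weight* is spread evenly over its $m$ classes.

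A randomized rule accepts some fraction of each cell, taken to be $0$ for a cell of zero weight. It errs on at least a $1-1/m$ share of the noise it accepts. Along a score-based method, each accepted fraction is nondecreasing in $t$.

To make such a distribution regular, append to $x$ an independent vector $\xi$, uniform among probability vectors whose entries are within a factor $2$ of each other. Replace $\eta$ by $(1-\zeta)\eta+\zeta\xi$. This has three consequences.

- On the added component, every classifier has error at least $1/3$ in every group. Each new group error is therefore at least $\min\{e_k,1/3\}$, where $e_k$ is the original error with $\xi$ regarded as a seed. Coverage is unchanged.
- For a fixed rule accepting positive mass from every group, the new errors converge to the old ones as $\zeta\to0$.
- Every group error is at least $\inf_{x,y}\eta_y(x)>0$.

Each lower bound below uses finitely many comparison rules, has a strict gap, and remains valid if the method's group errors are truncated at $1/3$. It therefore carries over to a regular distribution for small $\zeta$.

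## B Proofs for Results in Main Text

### B.1 Proof of Theorem 1

Fix a menu and a small $\epsilon_0\in(0,1)$. In this subsection and in B.3, reset $A_u=\emptyset$ for $u<\epsilon_0$. Write $\chi_u(x)=\mathbf 1(x\in A_u)$.

**Lemma 7.** *Let $\mu\ge0$ be a function on $(0,w]$. Suppose a rule of positive coverage accepts $x$ with probability $f(x)$, and that for all $x$ and $y'$,*

$$\Pr(\text{accept and predict }y'\mid x)\le\int_0^w\chi_u(x)\mathbf 1(h_u(x)=y')\,\mu(u)\,du, \tag{2}$$

$$\int_0^w u\,\chi_u(x)\,\mu(u)\,du\le w f(x). \tag{3}$$

*Then its worst-group error is at most $w$.*

*Proof.* We may assume $w<1$. By (2), the definition of $A_u$, and (3),

$$\phi_k\le\int_0^w\phi_k(h_u,A_u)\mu(u)\,du\le\int_0^w u\,a_k(A_u)\mu(u)\,du\le w\,a_k.$$

Positive coverage and (2) imply that $A_u$ is nonempty on a set of positive $\mu$-measure. These rules have error below $1$, so they accept positive mass from every group. The last integral is therefore positive. Hence $a_k>0$ and $e_k\le w$. □

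**The weights.** Write $\rho=\rho_*$ and $M=1/(\rho-1)$. Define

$$\mu_w(u)=\begin{cases}M/u,&0<u<w/\rho,\\ Mw/u^2,&w/\rho\le u\le w,\\ 0,&u>w.\end{cases}$$

Direct calculation and Eq. (1) give

$$\int_{w/\rho}^w\mu_w(u)\,du=1,\qquad \int_0^w u\,\mu_w(u)\,du=Mw\left(\tfrac1\rho+\ln\rho\right)=w, \tag{4}$$

$$\frac uw\,\mu_w(u)\le\frac Mu\le\mu_{w'}(u)\qquad\text{for }u\le w\le w'. \tag{5}$$

**The rules.** Let

$$I_w(x)=\int\chi_u(x)\mu_w(u)\,du,\qquad f_w(x)=\min\Big\{1,\ \inf_{w'\ge w}I_{w'}(x)\Big\}.$$

With one fresh uniform seed $\omega$, the rule at level $w$ accepts $x$ when $\omega<f_w(x)$. These sets are nested because $f_w$ is nondecreasing in $w$. On acceptance, the rule draws $u$ with density $\chi_u(x)\mu_w(u)/I_w(x)$ and predicts $h_u(x)$.

Fix a menu rule $(h,A)$. Set $s=\max\{E(h,A),\epsilon_0\}$ and $w=\rho s$. We compare $(h,A)$ with the rule at level $w$.

**Its error.** Condition (2) holds for $\mu_w$ because $f_w\le I_w$. The quantity $\frac1w\int u\chi_u(x)\mu_w(u)\,du$ is at most $1$ by (4). By (5), it is also at most $I_{w'}(x)$ for every $w'\ge w$. This proves (3). Since $\mathbb P(A_u)>0$ on $[s,w]$, (3) also shows that the coverage is positive. By Lemma 7, the error is at most $\rho s$.

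**Its rejection rate.** Let $W=s\,\mathrm e^{\rho-1}>w$, and define

$$\nu(u)=M\min\{\rho u,W\}/u^2\quad\text{for }u\in[s,W].$$

For each $w'\ge w$, there is a probability density $\pi$ on $[s,W]$ with $\pi\le\mu_{w'}$ and $\pi\le\nu$:

- If $w'\le W$, restrict $\mu_{w'}$ to $[w'/\rho,w']$. This has mass one by (4), and $w'\le\min\{\rho u,W\}$ on that interval.
- If $w'>W$, take $M/u$ on $[s,W]$. This has mass $M(\rho-1)=1$ and lies below both functions.

Consequently,

$$1-I_{w'}(x)\le\int_s^W(1-\chi_u(x))\pi(u)\,du\le\int_s^W(1-\chi_u(x))\nu(u)\,du.$$

The right side is nonnegative and does not depend on $w'$, so it also bounds $1-f_w(x)$. Splitting the integral at $W/\rho$ and using Eq. (1),

$$\int_s^W\nu(u)\,du=M\rho(\rho-1-\ln\rho)+1=\frac{\rho}{\rho-1}<\rho.$$

For $u\ge s$ we have $\mathbb P(A_u)\ge\mathbb P(A)$. Taking expectations, the rejection rate is at most $\rho(1-\mathbb P(A))$.

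The rule at level $w$ therefore has risk at most $\rho R_c(h,A)+\rho\epsilon_0$ for every $c$. Keep one level for each menu rule, and score an instance by the number of these nested sets that contain it. Lemma 6 completes the proof. □

### B.2 Proof of Theorem 2

**Parameters.** We may assume $\rho>1$. Choose $\rho<\rho'<\rho''<\sigma<\rho_*$. For $b>1$ and integers $l\ge0$, put $\theta_l=\max\{\sigma b^{-l}-1,0\}$. As $b\downarrow1$,

$$(b-1)\sum_{l\ge0}\theta_l\ \longrightarrow\ \int_0^{\ln\sigma}(\sigma\mathrm e^{-z}-1)\,dz=\sigma-1-\ln\sigma<\frac1\sigma.$$

We can therefore fix $b$, and then $n$, such that

$$\sigma\sum_{l\ge0}\theta_l<\frac1{b-1},\qquad n(\sigma-\rho'')>\frac b{(b-1)^2}. \tag{6}$$

For $j\in[n]=\{1,\dots,n\}$, let $v_j=\delta b^j$ and $c_j=v_j\gamma^{1-2j}$. Choose $\gamma\in(0,1/10)$ small, $m$ large, and then $\delta>0$ small, so that $c_n\le1$, $\rho'v_n\le1/4$, and

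$$\rho(1+\gamma)<\rho',\qquad (1-10\gamma)\left(1-\tfrac1m-\rho'v_n\right)\ge\rho'/\rho''. \tag{7}$$

Set $d_j=\gamma^{2j}$ for $0\le j<n$, $d_n=0$, and $p_j=d_{j-1}-d_j$. Then $p_j\ge\gamma^{2j-2}/2$. The last parameter $\lambda>0$ will be sufficiently small.

**The distribution.** The head group has clean weight $p_j$ on a cell $X_j$, for each $j\in[n]$.

The tail groups are the nodes of a tree whose root has depth $1$. Each node $g$ of depth $j$ owns cells $Z_g$ and $D_{g,j},\dots,D_{g,n}$. A node of depth $i<n$ has $i$ children, one for each of its ancestors $f$, counting the node itself. The edge to that child is *marked* with the cell $D_{f,i}$.

A group $g$ of depth $j$ has:

- clean weight $\lambda$ on $Z_g$;
- clean weight $\lambda\theta_{i-j}$ on $D_{g,i}$, for $j\le i\le n$;
- noise weight $\lambda\sigma v_j$ on $X_j$;
- noise weight $\lambda v_i$ on the cell marking the $i$-th edge of the path from the root to $g$, for each $i<j$.

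The total weight is $1+O(\lambda)\le2$. At most one group has clean weight on any cell, so one classifier is correct on all clean weight.

**Comparison rules.** Rule $i$ uses this classifier. It accepts $X_1,\dots,X_i$, every $Z_g$, and every cell of the form $D_{g,i}$. Its head error is zero. Consider a tail group of depth $j$.

- If $j\le i$, the accepted noise is $\lambda\sigma v_j$, and the accepted clean weight is $\lambda(1+\theta_{i-j})\ge\lambda\sigma v_j/v_i$.
- If $j>i$, the accepted noise is $\lambda v_i$, and the accepted clean weight is $\lambda$.

Every group error is thus at most $v_i$. The rejection rate is at most $d_i+O(\lambda)$, so

$$R^*(c_i)\le(1+\gamma)v_i+O(\lambda). \tag{8}$$

By (7) and (8), it suffices to show that every method has $R_{\mathcal S}(c_j)\ge\rho'v_j$ for some $j$.

**Choosing a path.** Suppose otherwise. For each $j$, some coverage $t_j$ then has error below $\rho'v_j$ and rejection rate below $\rho'\gamma^{2j-1}$. Replacing $t_j$ by $\max_{i\le j}t_i$ preserves both properties, so assume $t_1\le\dots\le t_n$. Let $z_j(\cdot)$ denote the accepted fractions at $t_j$, which are nondecreasing in $j$. Since $\mathbb P(X_j)\ge\gamma^{2j-2}/4$,

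$$z_j(X_j)\ge1-4\rho'\gamma\ge1-10\gamma.$$

Let $g_1$ be the root. Given $g_1,\dots,g_i$, define

$$q_i=\max_{l\le i}z_i(D_{g_l,i})\in[0,1].$$

If $i<n$, let $g_{i+1}$ be the child of $g_i$ whose edge is marked with a maximizing cell.

**The inequality along the path.** Let $N_j$ and $C_j$ be the noise and clean weights of group $g_j$ accepted at $t_j$. For $i<j$, the $i$-th marked cell has accepted fraction at least $q_i$. For $i\ge j$, we have $z_j(D_{g_j,i})\le z_i(D_{g_j,i})\le q_i$. Hence

$$N_j\ge\lambda(1-10\gamma)\Big(\sigma v_j+\sum_{i<j}v_iq_i\Big),\qquad C_j\le\lambda\Big(1+\sum_{i=j}^n\theta_{i-j}q_i\Big).$$

The error bound gives $(1-1/m)N_j/(N_j+C_j)<\rho'v_j$. Rearranging, applying (7), and dividing by $v_j$ yields

$$\sigma+\sum_{i<j}b^{i-j}q_i\le\rho''\Big(1+\sum_{i=j}^n\theta_{i-j}q_i\Big). \tag{9}$$

Let $Q=\sum_iq_i$. Since $q_i\le1$,

$$\sum_{j=1}^n\sum_{i<j}b^{i-j}q_i=\sum_{i=1}^nq_i\,\frac{1-b^{i-n}}{b-1}\ge\frac Q{b-1}-\frac b{(b-1)^2}.$$

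Summing (9) over $j$ therefore gives

$$n(\sigma-\rho'')\le\frac b{(b-1)^2}+Q\Big(\rho''\sum_{l\ge0}\theta_l-\frac1{b-1}\Big).$$

This contradicts (6). Appendix A.2 makes the distribution regular. □

### B.3 Proof of Proposition 3

With the notation of B.1, let $J_w(x)=\int_0^w\chi_u(x)\,du/u$. Let $T$ be the first $w$ at which $J_w(x)$ reaches a fresh uniform seed. Use the score $-T$ and the classifier $h_T(x)$.

Given $x$, the variable $T$ has density at most $\chi_u(x)/u$, and $\Pr(T\le w\mid x)=\min\{1,J_w(x)\}$. The rule accepting $\{T\le w\}$ thus satisfies (2) with $\mu(u)=1/u$. It satisfies (3) because $\int_0^w\chi_u(x)\,du$ is at most both $w$ and $wJ_w(x)$. Its error is therefore at most $w$ whenever its coverage is positive. Since $\int_{w/\mathrm e}^wdu/u=1$, we also have

$$\Pr(T\le w)\ge\int_{w/\mathrm e}^w\mathbb P(A_u)\,\frac{du}u.$$

For a menu rule $(h,A)$, taking $w=\mathrm e\max\{E(h,A),\epsilon_0\}$ gives coverage at least $\mathbb P(A)$. This proves the risk bound against the menu. By Fubini's theorem,

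$$\mathrm{AURC}_{\mathcal S}\le\mathbb E[T]\le(\mathrm e-1)\int_0^\infty(1-\mathbb P(A_u))\,du\le(\mathrm e-1)\Big(\epsilon_0+\int_0^1E_{\mathcal M}\Big).$$

Now apply Lemma 6. □

### B.4 Proof of Theorem 4

Fix a menu and a two-sided geometric sequence of levels $u$ with ratio $b>1$. List the distinct nonempty rules $(h_u,A_u)$ along it, in order, as $(h^1,A^1),(h^2,A^2),\dots$. Rank $x$ by the first index $i$ with $x\in A^i$, predict $h^i(x)$, and break ties with a fresh seed.

Each acceptance set is the union of $A^1,\dots,A^{i-1}$ and an independent thinning of $A^i$, for some $i$. Thinning leaves group errors unchanged. In each group, the union's error mass is at most the sum of the parts' error masses, and its accepted mass is at least that of each part. Its group error is therefore at most $\sum_{l\le i}e_k(h^l,A^l)$. This also holds if a part misses the group, since the sum is then at least $1$.

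It follows that, for every level $u\ge E_{\mathcal M}(t)$ in the sequence,

$$E_{\mathcal S}(t)\le u+\frac ub+\frac u{b^2}+\dots=\frac{b}{b-1}\,u. \tag{10}$$

In particular, $E_{\mathcal S}(t)=0$ when $E_{\mathcal M}(t)=0$. Assume below that $E_{\mathcal M}(t)>0$.

(a) Let $q=(\ell+1)^{1/\ell}$. Give method $r$ the levels $q^i$ with $i\equiv r\pmod\ell$, so that $b=\ell+1$. Some method has a level in $[E_{\mathcal M}(t),qE_{\mathcal M}(t))$. By (10), its error at $t$ is at most $\rho_\ell E_{\mathcal M}(t)$.

(b) Use the levels $\mathrm e^{i+U}$, with $U$ uniform on $[0,1]$. The first level at or above $E_{\mathcal M}(t)$ has expectation $(\mathrm e-1)E_{\mathcal M}(t)$. Integrating (10) over $t$, some fixed $U$ gives $\mathrm{AURC}_{\mathcal S}\le\mathrm e\int_0^1E_{\mathcal M}$.

Lemma 6 completes both parts. □

### B.5 Proof of Theorem 5

For a set $B$ of positive integers, let $\mathrm{cost}_B(j)$ be the sum of its elements up to and including the first one that is at least $j$. The cost is infinite if there is no such element. The next lemma is a version of the known bidding and scheduling bounds cited in §4. We prove it for completeness.

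**Lemma 8.** *(a) For $1\le\rho<\rho_\ell$, there is an $n$ such that any $B_1,\dots,B_\ell\subseteq[n]$ admit $j\in[n]$ with $\min_r\mathrm{cost}_{B_r}(j)>\rho j$.*

*(b) For $\rho<\mathrm e$, there are an $n$ and a positive probability vector $p$ such that $\sum_jp_j\,\mathrm{cost}_B(j)>\rho\sum_jp_j\,j$ whenever $n\in B\subseteq[n]$.*

*Proof.* (a) Suppose the claim fails for every $n$. The condition $\mathrm{cost}_B(j)\le\rho j$ depends only on $B\cap[1,\rho j]$. A diagonal argument therefore gives sets with $\min_r\mathrm{cost}_{B_r}(j)\le\rho j$ for all $j\ge1$.

Put $\beta_0=0$. At step $i$, choose a set meeting this bound at $j=\beta_{i-1}+1$, and let $\beta_i$ be its first element that is at least $j$. Write $T_i=\beta_1+\dots+\beta_i$. The cost at the latest use of a set includes every $\beta$ previously drawn from it. The latest uses of different sets occur at distinct steps, so for $i>\ell$,

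$$T_i\le\rho\sum_{l=1}^{\ell}(\beta_{i-l}+1)=\rho\,(T_{i-1}-T_{i-1-\ell}+\ell).$$

Thus $q=\limsup_iT_i/T_{i-1}$ is finite and satisfies $1\le q\le\rho(1-q^{-\ell})$. This forces $\rho\ge\min_{q>1}q^{\ell+1}/(q^\ell-1)=\rho_\ell$, a contradiction.

(b) Choose $p$ with $\sum_{i\ge j}p_i=1/j$, so that $\sum_jp_jj\le1+\ln n$. For $B=\{\beta_1<\beta_2<\cdots\}$ and $\beta_0=0$, the expected cost is $\sum_i\beta_i/(\beta_{i-1}+1)$. Fix an integer $N\le n$. Since $z\ge\mathrm e\ln z$, each term with $\beta_i\ge N$ is at least

$$\frac{\mathrm eN}{N+1}\ln\frac{\beta_i+1}{\beta_{i-1}+1}.$$

These bounds sum to at least $\frac{\mathrm eN}{N+1}\ln\frac{n+1}N$. Take $N$ large, and then $n$ large. □

**Lemma 9.** *Fix a positive probability vector $p$ on $[n]$ and $0<\delta\le1/(4n^2)$. Let $d_j=\sum_{i>j}p_i$. There is a constant $C$ such that, for all small $\lambda>0$, some cell distribution with $K=n+2$ groups has these properties:*

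*(a) for each $j\in[n]$, some rule has rejection rate at most $d_j+C\lambda$ and balanced error at most $\delta j/K+C\lambda$;*

*(b) each score-based method determines a set $B$ with $n\in B\subseteq[n]$, such that $E_{\mathcal S}(t)\ge\delta\,\mathrm{cost}_B(j)/K$ whenever $1-t<d_{j-1}-C\lambda$.*

*Proof.* Take $m=2$. There is a head group, a *guard* group, and groups $1,\dots,n$. Let $w_j=\lambda^{3(n-j)+2}$. For each $j\in[n]$, use four cells:

| Cell | Weights |
|---|---|
| $X_j$ | clean head weight $p_j$; guard noise $w_j$ |
| $D_j$ | clean guard weight $w_j/\lambda$; noise $\lambda^2$ for group $j$ |
| $F_j$ | weights $\lambda(1-\delta j)$ and $\lambda\delta j$ on the two classes of group $j$ |
| $Z_j$ | clean weight $\lambda^{3n+2}$ for group $j$ |

The total weight outside the head group is $O(\lambda)$.

(a) Accept $X_1,\dots,X_j$, $D_j$, $F_j$ and all $Z_i$. On each cell, predict the first class of the first group listed for it. The guard error is at most $n\lambda$, and the error of group $j$ is at most $\delta j+\lambda$. All other errors are zero.

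(b) Let $H(t)$ be the set of $i$ for which the accepted fraction of $D_i$ is at least $\lambda^{3n}$. These sets grow with $t$. Let $B$ consist of $n$ and the maxima of the nonempty sets $H(t)$. By nestedness, a nonempty $H(t)$ contains every element of $B$ that is at most $\max H(t)$.

If $i\in H(t)$, the accepted noise on $D_i$ is at least the whole weight of $Z_i$. Group $i$ then has error at least $1/4\ge\delta i$ on these two cells together. Its error on any accepted part of $F_i$ is also at least $\delta i$. Hence $e_i\ge\delta i$.

Now suppose $1-t<d_{j-1}-C\lambda$. For large enough $C$, some $X_{j'}$ with $j'\ge j$ has accepted fraction at least $\lambda$. There are two cases.

- If $H(t)$ has an element that is at least $j'$, then $K\,E_{\mathcal S}(t)\ge\delta\sum_{i\in H(t)}i\ge\delta\,\mathrm{cost}_B(j)$.
- Otherwise, each $D_i$ contributes at most $\lambda^2w_{j'}$ of clean guard weight. For $i<j'$, this holds because $w_i/\lambda\le\lambda^2w_{j'}$. For $i\ge j'$, it holds because $\lambda^{3n}w_i/\lambda\le\lambda^2w_1$. The accepted guard noise is at least $\lambda w_{j'}$. The guard error is therefore at least $\frac1{2(1+n\lambda)}\ge\frac14\ge\delta n^2\ge\delta\,\mathrm{cost}_B(j)$. □

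*Proof of Theorem 5.* We may assume $\rho\ge1$.

(a) Choose $\rho'\in(\rho,\rho_\ell)$, and take $n$ from Lemma 8(a) for $\rho'$. Choose $\gamma\in(0,1)$ with $\rho(1+n^2\gamma)<\rho'$. Apply Lemma 9 with $d_j=\gamma^j$ for $j<n$. Set $c_j=\delta n^2\gamma^{1-j}/K$, with $\delta$ small enough that $c_n\le1$. Lemma 9(a) gives

$$R^*(c_j)\le\frac\delta K\,(j+n^2\gamma)+O(\lambda).$$

At each threshold of a method, either Lemma 9(b) applies or the rejection term alone is at least $\delta n^2/K-O(\lambda)$. Since $\mathrm{cost}_B(j)\le n^2$, in both cases

$$R_{\mathcal S}(c_j)\ge\frac\delta K\,\mathrm{cost}_B(j)-O(\lambda).$$

The implied constants do not depend on the method. Fix $\lambda$ small, and apply Lemma 8(a) to the sets determined by the $\ell$ methods.

(b) Choose $\rho'\in(\rho,\mathrm e)$, and take $n$ and $p$ from Lemma 8(b) for $\rho'$. Integrating the bounds of Lemma 9 over the intervals $(1-d_{j-1},1-d_j]$ gives

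$$\mathrm{AURC}^*\le\frac\delta K\sum_jp_j\,j+O(\lambda),\qquad \mathrm{AURC}_{\mathcal S}\ge\frac\delta K\sum_jp_j\,\mathrm{cost}_B(j)-O(\lambda).$$

The claim follows for small $\lambda$. In both parts, Appendix A.2 makes the distribution regular. □
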